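# A Short Proof of the Variance Comparison between REINFORCE and PGPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Hachiya, Niu, and Sugiyama showed that, for positive rewards and long trajectories, *PGPE* (policy gradients with parameter-based exploration) estimates gradients with smaller variance than REINFORCE. In this paper, we derive their theorem from a one-line variance identity. The identity makes it unnecessary to estimate the mean gradient, which is the longest part of the original proof. We first obtain a single two-sided bound for both methods, which also gives a lower bound that the original paper left open. We then deduce the comparison theorem with its original constants. Finally, since the original argument holds the sampled states fixed, we determine exactly the confidence levels at which the theorem is also true for the ordinary variance.

## 1 Introduction

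*Policy gradient* methods improve a controller by following sampled gradients of its expected return. The *REINFORCE* method [7] perturbs every action, whereas *PGPE* [5] perturbs the policy parameter once per trajectory. One therefore expects REINFORCE to be the noisier method when trajectories are long.

The main theorem of Zhao et al. [8, Theorem 3] makes this precise. Its difficult half is a lower bound for REINFORCE, whose one-sample estimate is the product $R\boldsymbol Z$ of a return and a centered score. The proof in [8] bounds $\mathbb E\|R\boldsymbol Z\|^2$ from below and $\|\mathbb E[R\boldsymbol Z]\|^2$ from above. The second bound involves coordinatewise envelopes of the states, sign-adjusted noise variables, two sign cases, and Gaussian absolute moments.

We know of no other published proof of the comparison. Later work extends the upper bounds to wider policy classes [3], bounds the second moment for linear-quadratic control [4], and computes the variance exactly for linear and polynomial systems [2].

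Our proof never estimates $\mathbb E[R\boldsymbol Z]$. If $R\ge b\ge0$, then the two parts of
$$R\boldsymbol Z=b\boldsymbol Z+(R-b)\boldsymbol Z$$
are nonnegatively correlated. The variance of the sum is therefore at least that of $b\boldsymbol Z$, which is explicit.

The ingredients are familiar. The decomposition is ordinary *baseline* subtraction [7, 6, 1], and a nonnegative cross term is discarded in a similar way in [9, Theorem 2]. Orthogonality of scores at different times is standard (see, e.g., [3]), and our upper bounds are obtained as in [8]. The closest earlier result is [8, Theorem 6], which bounds the variance removed by the optimal baseline. Since the remaining variance is nonnegative, that result implies a lower bound of our form, although [8] does not use it for the comparison. Our contribution is the observation that baseline subtraction alone proves the main theorem, and that the baseline need not be optimized. No result of these papers is assumed below.

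## 2 Policy Gradient Estimators

This section fixes the setting, in the notation of [8].

### 2.1 Problem Formulation

Consider a Markov decision problem with states in $\mathbb R^\ell$, real actions, and initial and transition distributions given by densities. For a discount factor $0<\gamma<1$, a trajectory $h$ of length $T$ has return
$$R(h)=\sum_{t=1}^T\gamma^{t-1}r(\boldsymbol s_t,a_t,\boldsymbol s_{t+1}).$$
Both methods collect $N$ independent roll-outs and estimate the gradient with respect to a parameter $x$ by
$$\nabla_x\widehat J=\frac1N\sum_{n=1}^N R(h^n)\boldsymbol Z_x^n,\tag{1}$$
where $\boldsymbol Z_x^n$ is the *score* of the $n$-th roll-out.

### 2.2 The REINFORCE Estimator

REINFORCE has parameter $\boldsymbol\theta=(\boldsymbol\mu,\sigma)$ and plays $a_t=\boldsymbol\mu^\top\boldsymbol s_t+\sigma\xi_t$. Here $\xi_t$ is standard normal and independent of the history up to and including $\boldsymbol s_t$. The scores are
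$$\boldsymbol Z_{\boldsymbol\mu}=\frac1\sigma\sum_{t=1}^T\xi_t\boldsymbol s_t,\qquad Z_\sigma=\frac1\sigma\sum_{t=1}^T(\xi_t^2-1).$$

### 2.3 The PGPE Estimator

PGPE has hyper-parameter $\boldsymbol\rho=(\boldsymbol\eta,\boldsymbol\tau)$. It draws $\theta_i=\eta_i+\tau_i\zeta_i$ once, with independent standard normal $\zeta_1,\dots,\zeta_\ell$, and then plays $a_t=\boldsymbol\theta^\top\boldsymbol s_t$. The scores are
$$\boldsymbol Z_{\boldsymbol\eta}=\big(\zeta_i/\tau_i\big)_{i=1}^\ell,\qquad \boldsymbol Z_{\boldsymbol\tau}=\big((\zeta_i^2-1)/\tau_i\big)_{i=1}^\ell.$$

## 3 Comparison of Variances

This section states the results. Their proofs are in the Appendix.

We write $\mathbf{Var}[\boldsymbol A]=\mathbb E\|\boldsymbol A-\mathbb E\boldsymbol A\|^2$, taken to be $+\infty$ if $\mathbb E\|\boldsymbol A\|^2=\infty$. Put
$$G=\frac{1-\gamma^T}{1-\gamma},\qquad B=\sum_{i=1}^\ell\tau_i^{-2},\qquad S=\frac1N\sum_{n=1}^N\sum_{t=1}^T\|\boldsymbol s_t^n\|^2,$$
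where the states in $S$ are those visited by REINFORCE. Fix $0<\delta<1$ and let $q=(1-\delta)^{1/(2N)}$. We use two assumptions of [8], keeping their labels.

**Assumption (B):** All rewards lie in $[\alpha,\beta]$, where $0<\alpha<\beta$.

**Assumption (C):** There are numbers $c_t,d_t\ge0$ such that, for a REINFORCE roll-out, each of the events
$$\{\|\boldsymbol s_t\|\ge c_t\text{ for all }t\le T\},\qquad\{\|\boldsymbol s_t\|\le d_t\text{ for all }t\le T\}$$
has probability at least $q$.

As in [8], define
$$C_T=\sum_{t=1}^Tc_t^2,\qquad D_T=\sum_{t=1}^Td_t^2,\qquad\mathcal L(T)=\alpha^2C_T-\frac{\beta^2D_T}{2\pi}.$$

The theorem of [8] compares variances "with probability at least $1-\delta$", so we must say what is random. There are two readings of the REINFORCE variance, and we treat both.

- The **fixed-state variance** is the one computed in [8, Appendix B]. The sampled states are held constant, and the $\xi_t^n$ are treated as independent standard normal variables. The result depends on the sampled states and is thus random. In this reading, $\mathbb E[S]$ simply means $S$.
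- The **ordinary variance** averages over the states as well, including their dependence on earlier actions. It is not random.

For PGPE we always use the ordinary variance, as [8] does.

We first bound all four estimators at once.

**Theorem 1.** *Under Assumption (B), in either reading,*
$$\frac{\alpha^2G^2}{N}I_x\le\mathbf{Var}[\nabla_x\widehat J]\le\frac{\beta^2G^2}{N}I_x\qquad(x=\boldsymbol\mu,\boldsymbol\eta,\sigma,\boldsymbol\tau),$$
*where*
$$I_{\boldsymbol\mu}=\frac{\mathbb E[S]}{\sigma^2},\qquad I_{\boldsymbol\eta}=B,\qquad I_\sigma=\frac{2T}{\sigma^2},\qquad I_{\boldsymbol\tau}=2B.$$

The constant rewards $r\equiv\alpha$ and $r\equiv\beta$ attain the two bounds. The lower bound for $\sigma$ answers the question left open after Theorem 2 of [8]. It shows that PGPE has the smaller variance for the deviation parameters whenever $\alpha^2T>\beta^2B\sigma^2$. For the mean parameters, PGPE has the smaller variance whenever
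$$\alpha^2\,\mathbb E[S]>\beta^2B\sigma^2.\tag{2}$$

The main theorem follows by checking (2).

**Theorem 2.** *Suppose that Assumptions (B) and (C) hold, that $\mathcal L$ is nondecreasing, and that $\mathcal L(T_0)\ge\beta^2B\sigma^2$ for some $T_0$. Then*
$$\mathbf{Var}[\nabla_{\boldsymbol\mu}\widehat J(\boldsymbol\theta)]>\mathbf{Var}[\nabla_{\boldsymbol\eta}\widehat J(\boldsymbol\rho)]\qquad\text{for all }T>T_0\tag{3}$$
*holds*

*(i) with probability at least $1-\delta$ for the fixed-state variance;*

*(ii) with certainty for the ordinary variance, provided that $q\ge1-1/(2\pi)$.*

Part (i) is Theorem 3 of [8] in the sense in which it is argued there, for every $\delta$ and with unchanged constants. Part (ii) takes the effect of actions on later states into account. Its proviso says that
$$\delta\le1-\Big(1-\frac1{2\pi}\Big)^{2N}.$$
This allows $\delta\le0.29$ for every $N$, and $\delta\le0.96$ for $N\ge10$.

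Finally, we show that the proviso is necessary.

**Theorem 3.** *For every $N$ and $\delta$ with $q<1-1/(2\pi)$, there is a problem satisfying the other hypotheses of Theorem 2, with $\mathcal L$ positive and strictly increasing, for which (3) fails for the ordinary variance.*

Thus, in each reading, Theorem 2 covers every pair $(N,\delta)$ for which the statement of [8] is true.

## 4 Illustration

We apply Theorem 1 to the toy problem of [8, Section 5.1]. There $s_1\sim\mathcal N(0,1)$ and $s_{t+1}=s_t+a_t+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,1/4)$. The rewards lie in $[1,2]$, and $\sigma=\tau=1$. Under REINFORCE,
$$\mathbb E[s_{t+1}^2]=(1+\mu)^2\,\mathbb E[s_t^2]+5/4.$$
Hence $\mathbb E[S]\ge1+5(T-1)/4$, and (2) holds for every $\mu$ once $T\ge4$.

Table 1 evaluates the bounds for one setting simulated in [8]. Each reported variance lies in its interval.

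**Table 1:** Bounds and reported variances for $\mu=-1.5$, $\gamma=0.9$, $N=100$, and $T=10$.

| Method | Parameter | Lower bound | Reported in [8] | Upper bound |
|---|---|---|---|---|
| REINFORCE | $\mu$ | 6.69 | 13.26 | 26.77 |
| REINFORCE | $\sigma$ | 8.48 | 26.92 | 33.94 |
| PGPE | $\eta$ | 0.42 | 0.97 | 1.70 |
| PGPE | $\tau$ | 0.85 | 1.69 | 3.39 |

## 5 Conclusions

Subtracting the smallest possible return reduces the comparison of REINFORCE and PGPE to the second moments of their scores. This gives a short proof of the theorem of Zhao et al., and shows that the term $\beta^2D_T/(2\pi)$ in their fixed-state lower bound is unnecessary. Like their theorem, the argument concerns positive rewards and estimators without a baseline. It does not order the two methods after optimal baselines have been subtracted.

## Appendix

We begin with the inequality on which the proofs rest.

**Lemma.** *Let $\mathbb E\boldsymbol Z=\boldsymbol 0$ and $\mathbb E\|\boldsymbol Z\|^2<\infty$. Let $R$ be a random variable, possibly dependent on $\boldsymbol Z$, with $0\le b\le R\le b'$ for constants $b$ and $b'$. Then*
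$$b^2\,\mathbb E\|\boldsymbol Z\|^2\le\mathbf{Var}[R\boldsymbol Z]\le b'^2\,\mathbb E\|\boldsymbol Z\|^2.$$

*Proof.* Expand the variance of $b\boldsymbol Z+(R-b)\boldsymbol Z$. Since $\boldsymbol Z$ is centered,
$$\mathbf{Var}[R\boldsymbol Z]=b^2\,\mathbb E\|\boldsymbol Z\|^2+2b\,\mathbb E\big[(R-b)\|\boldsymbol Z\|^2\big]+\mathbf{Var}[(R-b)\boldsymbol Z].$$
The last two terms are nonnegative, which gives the lower bound. The upper bound follows from $\mathbf{Var}[R\boldsymbol Z]\le\mathbb E[R^2\|\boldsymbol Z\|^2]$. □

### A Proof of Theorem 1

*Proof.* The summands of (1) are independent, and $\alpha G\le R\le\beta G$. By the Lemma, it suffices to check that each score is centered and that $\frac1N\sum_n\mathbb E\|\boldsymbol Z_x^n\|^2=I_x$.

For $\boldsymbol\eta$, $\sigma$, and $\boldsymbol\tau$ this is immediate: if $\xi$ is standard normal, then $\xi$ and $\xi^2-1$ are centered, with variances $1$ and $2$.

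For $\boldsymbol\mu$, let $\boldsymbol X_t=\sum_{u\le t}\xi_u\boldsymbol s_u$. In either reading, $\xi_t$ is independent of $(\boldsymbol X_{t-1},\boldsymbol s_t)$. Averaging over $\xi_t$ first gives
$$\mathbb E\|\boldsymbol X_t\|^2=\mathbb E\|\boldsymbol X_{t-1}\|^2+\mathbb E\|\boldsymbol s_t\|^2.$$
Hence $\mathbb E\|\boldsymbol Z_{\boldsymbol\mu}\|^2=\sigma^{-2}\sum_t\mathbb E\|\boldsymbol s_t\|^2$, and the average over the roll-outs is $I_{\boldsymbol\mu}$. If this is finite, independence also gives $\mathbb E[\xi_t\boldsymbol s_t]=\boldsymbol 0$, so the score is centered. If it is infinite, so is the variance, because $R\ge\alpha G>0$. □

### B Proof of Theorem 2

*Proof.* Let $T>T_0$. Since $\mathcal L(T)\ge\beta^2B\sigma^2$, criterion (2) reduces the claim to
$$\alpha^2\,\mathbb E[S]>\mathcal L(T).$$
Note that $D_T>0$, because $\boldsymbol s_T$ has a density and $q>0$.

(i) With probability at least $q^N\ge1-\delta$, all $N$ roll-outs lie in the first event of Assumption (C). In that case,
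$$\alpha^2S\ge\alpha^2C_T>\mathcal L(T).$$
These events decrease with $T$, so the same probability bound holds for all $T>T_0$ simultaneously.

(ii) Since $q>1/2$, the two events of Assumption (C) intersect, and so $C_T\le D_T$. Therefore $\alpha^2C_T<\beta^2D_T$, and
$$\alpha^2\,\mathbb E[S]\ge q\,\alpha^2C_T\ge\alpha^2C_T-\frac{\alpha^2C_T}{2\pi}>\mathcal L(T).\qquad\square$$

### C Proof of Theorem 3

*Proof.* For $0<\epsilon<1$, put $k=1+\epsilon$ and $\lambda=1-k^4/(2\pi)$. Since $q<1-1/(2\pi)$, we can take $\epsilon$ small and then $T_0$ large so that
$$(T_0+1)(qk^2+\epsilon^2)<T_0\lambda/k^2.\tag{4}$$
In particular, $\lambda>0$.

Let $\ell=1$. Draw $s_1$ uniformly from $[1,k]$ with probability $q$, and uniformly from $[0,\epsilon]$ otherwise. Draw every later state uniformly from the same interval, whatever the action. Set
$$r\equiv1,\qquad\alpha=\sigma=c_t=1,\qquad\beta=d_t=k,$$
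and choose $\tau$ so that $B=T_0\lambda/k^2$. Then Assumptions (B) and (C) hold, $\mathcal L(T)=\lambda T$, and $\mathcal L(T_0)=\beta^2B\sigma^2$.

The return is the constant $G$. By the moments computed in Appendix A, the ordinary variances of REINFORCE and PGPE equal $G^2\,\mathbb E[S]/N$ and $G^2B/N$, respectively. At $T=T_0+1$, inequality (4) gives
$$\mathbb E[S]\le T(qk^2+\epsilon^2)<B,$$
so (3) fails. □
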